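# The price of keeping Bayes awake

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction under log loss when each of $K$ tasks is served by one of $N$ models taken from a large set of $M$. Koolen, Adamskiy and Warmuth obtained an efficient predictor with nearly optimal regret by running Bayes on sleeping specialists. Bayes with the uniform prior on the sparse allocations themselves is NP-hard. Could some other ordinary prior replace the specialists?

We show that none can, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Learning each task separately costs $K\ln M$. Let $K/N$ be any fixed integer and let $M\ge K$ be polynomial in $K$. Under this assumption, every prior on allocations whose predictions have a fully polynomial approximation scheme suffers worst-case regret above $(\frac12-\epsilon)K\ln M$ for infinitely many $N$. No symmetry or other structure is required of the prior. As $K/N$ and $\ln M/\ln K$ grow, the constant $\frac12$ is attained by a prior that pairs tasks at random, while the constant for specialists tends to zero. The lower bound carries over to tracking a small set of models through time.

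## 1 Introduction

A predictor observes outcomes one at a time. Before each outcome it is told a task number in $[K]=\{1,\dots,K\}$ and receives the predictions of $M$ models. An *allocation* $a\in[M]^K$ assigns a model to each task, and it is *$N$-sparse* if it uses at most $N$ models. The *regret* is the predictor's cumulative log loss minus that of the best $N$-sparse allocation.

One Bayesian mixture per task guarantees regret $K\ln M$. Bayes with the uniform prior on sparse allocations guarantees $\ln\binom MN+K\ln N$, but is NP-hard to run [ABR07, RAB07]. The same difficulty arises when the comparator is a *partition model*, which cuts time into segments and assigns a model to each. Fixed Share [HW98] is Bayes with a simple prior on model sequences, and pays $\ln M$ in every segment. Mixing Past Posteriors [BW02] pays it only once per model, but was not derived from a prior.

Koolen, Adamskiy and Warmuth [KAW12] gave a Bayesian treatment of both problems using *specialists* [FSSW97, CV09]. A specialist follows a base model while awake and copies the predictor while asleep. Their multitask algorithm takes $O(M)$ time per outcome and has regret at most

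$$N\ln(M/N)+K\ln N+K. \tag{1}$$

Later work sharpened the partition bound [RH21] and extended long-term memory to other settings [ZLDW19, HPT20].

The likelihood of a specialist depends on the predictor that aggregates it. A natural way to strengthen [KAW12] would be to remove this circularity: find an ordinary prior on allocations for which Bayes is efficient and has comparable regret. Hardness of the uniform prior does not exclude this. Indeed, the specialist algorithms owe their own efficiency to a well-chosen prior.

We determine how far such a strengthening can go. Let $K=dN$ and $M=K^C$ for fixed integers $d$ and $C$. The table gives worst-case regret as a fraction of $K\ln M$, up to $o(1)$.

| Predictor | Fraction |
|---|---|
| Separate Bayes for each task | $1$ |
| Any tractable ordinary prior (Theorem 6) | at least $\frac12$ infinitely often, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ |
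| The matching prior (Theorems 4 and 5) | at most $\frac12+\frac1{2d}+\frac1{2C}$ |
| Specialists [KAW12] | at most $\frac1d+\frac1C$ |

The constant $\frac12$ comes from the difference between matching pairs and matching triples. A tractable prior can let two tasks split the cost of a model. We show that a prior which does substantially better contains three-dimensional matching somewhere among its conditional distributions.

We know of no earlier lower bound for these problems that covers all tractable priors. The closest technique comes from mechanism design, where a hard problem is embedded in any sufficiently rich range of allocations [PSS08, DSS15]. A prior also attaches arbitrary weights to its range, and these can spoil any one embedding. We therefore use a sequence of embeddings in which every failure makes progress.

Two other lower bounds are related. Ryabko [Rya16] exhibits infinite model classes on which every prior is statistically suboptimal. Assos, Brahmbhatt and Hazan [ABH26] show, under a hypergraph planted clique conjecture, that long-term memory in online convex optimization is hard for all learners. In our setting good priors exist and good efficient learners exist, but the two properties cannot be combined.

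## 2 Bayes without specialists

Let $P$ be a prior on $[M]^K$, and let $f_k(m)$ be the product of the probabilities that model $m$ has given to the outcomes of task $k$ so far. The marginal likelihood is

$$Z(f)=\sum_a P(a)\prod_{k=1}^K f_k(a_k).$$

Bayes predicts each outcome with the ratio of the values of $Z$ after and before it. Partition learning over $T$ rounds is the case $K=T$ in which the tasks occur once each, in order.

We take the worst case over the outcomes and the model predictions. The regret of Bayes is then exactly

$$\mathcal R(P)=\max_{\text{comparators }a}-\ln P(a). \tag{2}$$

For the upper bound, keep one term of $Z$. For the lower bound, present each task $k$ once with outcome $1$. Let model $a_k$ predict $1$ with certainty and all other models predict $0$.

A family of priors is *tractable* if its predictions have a fully polynomial randomized approximation scheme. That is, given a history with rational model predictions and $Z>0$, an algorithm returns each predictive probability within a factor $1\pm\delta$, with probability at least $2/3$. Its time is polynomial in $K$, $M$, $1/\delta$ and the input length. Exact polynomial-time algorithms qualify.

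A *box* is a product set $A=A_1\times\dots\times A_K\subseteq[M]^K$. Intersections of boxes are boxes. Our lower bounds use tractability only through the following lemma.

**Lemma 1.** *For a tractable family there are circuits of size $\mathrm{poly}(K,M)$ that estimate $P(A\mid E)$ within a factor $2$, for all boxes $A$ and $E$ with $P(E)>0$.*

*Proof.* Present the tasks in order, each with outcome $1$. In round $k$, let the models in $A_k$ predict $1$ with certainty and the others predict $0$. The predictive probabilities multiply to $P(A)$. Estimate each with $\delta=1/(20K)$, stopping if an estimate is zero. Taking medians makes the failure probability smaller than $2^{-KM}$, so one choice of random bits works for all boxes. Finally divide the estimates of $P(A\cap E)$ and $P(E)$. □

**Three-dimensional matching.** An *instance of size $n$* is a set of triples $F\subseteq[n]^3$. The three coordinates range over three disjoint *parts* of $n$ elements each. A matching is a set of disjoint triples.

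**Theorem 2** ([Pet94]). *There are constants $\Delta\ge3$ and $\eta\in(0,1)$ for which the following is NP-hard. Given an instance in which each element lies in at most $\Delta$ triples, distinguish*

- *YES: some matching has $n$ triples, from*
- *NO: every matching has at most $(1-\eta)n$ triples.*

All instances below obey this degree bound.

## 3 Sparse partition learning

The standard way to make Bayes on model sequences efficient is to use a hidden Markov prior and the forward algorithm [KdR13]. For such priors a short counting argument gives an unconditional bound.

A prior on $[M]^T$ has *$S$ states* if it is generated by a Markov chain, possibly inhomogeneous, with at most $S$ states at each time, whose state at time $t$ determines the model for round $t$.

**Theorem 3.** *Let $B=dN\le T$, where $d$ divides $T$ and $N\le M$. Against $N$-sparse partition models with at most $B$ segments, every prior with $S$ states has*

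$$\mathcal R(P)\ \ge\ B\ln(M/e)+(B-d)\ln(T/B)-d\ln S.$$

*Proof.* Cut time into $d$ equal epochs. Let $U$ be the set of sequences of length $T/d$ that have $N$ segments with distinct models. Then

$$|U|=\frac{M!}{(M-N)!}\binom{T/d-1}{N-1}\ge (M/e)^N(T/B)^{N-1}.$$

For $u\in U$, the $d$-fold repetition $u^d$ is a comparator. Let $q_j(u)$ be the sum, over states $z$, of the probability that epoch $j$ equals $u$ given that the state just before it is $z$. The Markov property gives $P(u^d)\le\prod_j q_j(u)$. Also $\sum_u q_j(u)\le S$. By Jensen's inequality, the average of $-\ln P(u^d)$ over $U$ is at least $d\ln(|U|/S)$. Now apply (2). □

So regret at most $(1-\epsilon)B\ln M$ requires at least $(M^\epsilon/e)^N$ states. By contrast, the partition algorithm of [KAW12] keeps $2M$ weights and has regret at most

$$N\ln\frac MN+2(B-1)\ln\frac{T-1}{B-1}+B\ln N+2B. \tag{3}$$

Counting states does not address all tractable priors. The next section does, and returns to partitions in Corollary 12.

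## 4 Sparse multitask learning

### 4.1 A prior that saves half

**Construction.** Draw a matching of the complete graph on the $K$ tasks, uniformly among matchings of all sizes. Independently give each matched pair, and each unmatched task, a uniformly random model. We call the law of the resulting allocation the *matching prior*. It does not depend on $N$. Write $I_K$ for the number of matchings.

**Theorem 4.** *The matching prior is tractable.*

*Proof.* Put $z_k=\frac1M\sum_m f_k(m)$ and $z_{kl}=\frac1M\sum_m f_k(m)f_l(m)$. If some $z_k$ vanishes then $Z=0$. Otherwise

$$Z(f)=\frac{\prod_k z_k}{I_K}\sum_{\text{matchings }\mu}\ \prod_{\{k,l\}\in\mu}\frac{z_{kl}}{z_kz_l}.$$

The sum is a monomer-dimer partition function with edge weights in $[0,M]$. Jerrum and Sinclair [JS89] give a randomized approximation within a factor $1\pm\delta$ for such sums on any graph, in time polynomial in the input length, the largest weight and $1/\delta$. A prediction is a ratio of two values of $Z$. □

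**Theorem 5.** *For all $N$ simultaneously, the matching prior has*

$$\mathcal R(P)\ \le\ \frac K2\ln(MN)+\frac N2\ln M+2\sqrt K .$$

*Proof.* The exponential generating function of $I_K$ is $e^{x+x^2/2}$, so $I_K\le K!\,e^{x+x^2/2}x^{-K}$ for every $x>0$. Taking $x=\sqrt K$ and using $\ln K!\le K\ln(K/e)+\sqrt K$ gives

$$\ln I_K\le\tfrac K2\ln(K/e)+2\sqrt K.$$

The number of maximum matchings on $n$ points is the product of the odd numbers up to $n$, which is at least $(n/e)^{n/2}$. For even $n$, sum the inequalities $\ln(2j-1)\ge\frac12\int_{2j-2}^{2j}\ln x\,dx$. For odd $n$, the product is at least $\sqrt{n!}$.

Let $a$ assign its models to classes of $n_1,\dots,n_N$ tasks. Count only the matchings made of one maximum matching inside each class. This gives

$$P(a)\ge \frac1{I_K}\prod_{i=1}^N\Big(\frac{n_i}e\Big)^{n_i/2}M^{-\lceil n_i/2\rceil}\ge\frac1{I_K}\Big(\frac K{eN}\Big)^{K/2}M^{-(K+N)/2},$$

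by convexity of $x\ln x$. Apply (2). □

### 4.2 A lower bound for every tractable prior

**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix integers $d,C\ge1$ and $\epsilon\in(0,\frac12)$. For each $N$, let $K=dN$, let $K\le M\le K^C$, and let $P$ be a prior on $[M]^K$. If this family is tractable, then for infinitely many $N$,*

$$\mathcal R(P)>\Big(\frac12-\epsilon\Big)K\ln M .$$

The proof maintains a large supply of clusters of $s$ tasks on which the prior finds it cheap to use a common model. It starts with $s=d$. While $s\ge3$, we build three-dimensional matching instances from these clusters. If Bayes does not solve them, then broken clusters must also be cheap. This gives either smaller clusters at nearly the same price per task, or clusters of the same size at a lower price. Neither can continue for long.

**Construction.** An *$s$-tile* is an element $(k_1,\dots,k_s,m)$ of $X_s=[K]^s\times[M]$. We identify it with the box $\{a:a_{k_1}=\dots=a_{k_s}=m\}$. Tasks may repeat, within a tile or between tiles. For a list of tiles $x_1,\dots,x_r$ and $J\subseteq[r]$, write $x_J=\bigcap_{j\in J}x_j$.

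The *cost* of a box $A$ given a box $E$ is $c(A\mid E)=-\log_M P(A\mid E)$. A list or set of $s$-tiles is *$\alpha$-cheap given $E$* if

$$c(x_J\mid E)\le\alpha s|J|\qquad\text{for every }J .$$

We call $\alpha$ the *rate*. Let $\mathsf{Cheap}(s,\alpha,r,D)$ be the following statement: for some box $E$ with $P(E)>0$, a list of $r\ge1$ independent uniform $s$-tiles is $\alpha$-cheap given $E$ with probability at least $D^{-r}$.

First, a tile cannot be much cheaper than naming its model.

**Lemma 7.** *$\mathsf{Cheap}(s,\alpha,r,D)$ implies $\alpha s\ge1-\log_M D$.*

*Proof.* Every tile in a cheap list is cheap by itself. Hence at least a fraction $1/D$ of all tiles satisfy $P(x\mid E)\ge M^{-\alpha s}$. Tiles that differ only in their model are disjoint, so the average of $P(x\mid E)$ over $X_s$ is at most $1/M$. □

Next, conditioning turns a bound on the cost of a whole list into a bound on every sublist of some part of it.

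**Lemma 8.** *Fix sizes $s_1,\dots,s_r\in[d]$, rates $\alpha_1,\dots,\alpha_d\le1$ and $\theta>0$. Put $b(J)=\sum_{j\in J}\alpha_{s_j}s_j$. Suppose that independent uniform tiles $x_j\in X_{s_j}$ satisfy*

$$c(x_{[r]}\mid E)\le b([r])-\theta r$$

*with probability at least $D^{-r}$. Then $\mathsf{Cheap}\big(s,\alpha_s,r',(2D)^{d^2/\theta}\big)$ holds for some $s\in\{s_1,\dots,s_r\}$ and some $r'$ with $\theta r/d^2\le r'\le r$.*

*Proof.* For a list satisfying the inequality, choose $I\subseteq[r]$ to maximize $c(x_I\mid E)-b(I)$. The empty set gives zero, so

$$b(I)\le c(x_I\mid E)\le c(x_{[r]}\mid E)\le b([r])-\theta r.$$

Each index contributes at most $d$ to $b$, so at least $\theta r/d$ indices lie outside $I$. For every $J$ disjoint from $I$, maximality and the chain rule give $c(x_J\mid E\cap x_I)\le b(J)$.

With probability at least $(2D)^{-r}$, the inequality holds and $I$ equals one particular set. By averaging, this remains true conditionally on some value of $(x_j)_{j\in I}$. Fix that value and replace $E$ by $E\cap x_I$, which has positive probability because its cost is finite. The tiles outside $I$ are still independent and uniform. Keep those of the most frequent size. □

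Cheap lists may be exponentially rare. The reduction needs a place where *all* matchings are cheap, since it does not know which matching is the witness. The next lemma provides one. Its proof combines entropy pinning, as in [RT12], with an elementary second-moment version of the spread argument of [ALWZ21, FKNP21].

**Lemma 9.** *Let $\mathcal D$ be a family of subsets of a finite set $X$, closed under taking subsets. Suppose that $r$ independent uniform elements form a member of $\mathcal D$ with probability at least $D^{-r}$, where $2\le D\le r\le|X|$ and $r$ exceeds an absolute constant. Put $\ell=r^{1/10}$. Then there is $H\subseteq X$ with $|H|\ge D^{-10}|X|$ and the following property.*

*Let $\mathcal Y$ be a random family of subsets of $H$, each of size at most $\ell$, such that for every $V\subseteq X$,*

$$\Pr[V\text{ is contained in a member of }\mathcal Y]\le(\ell/|X|)^{|V|}. \tag{4}$$

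*Then $\mathcal Y\subseteq\mathcal D$ with probability at least $\frac12$.*

*Proof.* Let $x_1,\dots,x_r$ be uniform, conditioned on forming a member of $\mathcal D$. Put

$$\delta_j=\ln|X|-\mathrm{Ent}(x_{j+1}\mid x_1,\dots,x_j),\qquad 0\le j<r,$$

where $\mathrm{Ent}$ is Shannon entropy. These numbers are nonnegative, are nondecreasing by exchangeability, and sum to at most $r\ln D$. Hence $\delta_j\le2\ln D$ for $j\le r/2$. With $t=\lfloor r^{1/3}\rfloor$, some $j\le r/2-t$ therefore has $\delta_{j+t}-\delta_j\le8t(\ln D)/r$.

Given $x_1,\dots,x_j$, let $\mu$ be the law of the next $t$ elements and $\nu$ their common marginal. Averaging over the prefix,

$$\mathbb E\,\mathrm{KL}(\mu\|\nu^{\otimes t})=\sum_{i=0}^{t-1}(\delta_{j+i}-\delta_j)\le\frac{8t^2\ln D}r=o(1),\qquad \mathbb E\,\mathrm{KL}(\nu\|\text{uniform})=\delta_j.$$

By Markov's inequality, some prefix makes the first divergence at most $\ln\frac43$ and the second at most $4\ln D$. Fix it. Every list in the support of $\mu$ forms a member of $\mathcal D$. So $t$ independent draws from $\nu$ form a member with probability at least $\frac34$.

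Let $H=\{x:\nu(x)\ge1/(2|X|)\}$, so that $\nu(H)\ge\frac12$. Data processing gives $4\ln D\ge\frac12\ln(|X|/|H|)-\ln2$, which implies the bound on $|H|$.

Now make a Poisson number of draws from $\nu$, with mean $t/2$. There are at most $t$ draws with probability at least $\frac23$, so they form a member of $\mathcal D$ with probability at least $\frac12$. Each element of $H$ appears independently with probability at least $1-e^{-t/(4|X|)}\ge p$, where $p=r^{1/4}/|X|$. Let $H_p$ retain each element of $H$ independently with probability $p$. Closure under subsets gives

$$\Pr[H_p\in\mathcal D]\ge\tfrac12. \tag{5}$$

Suppose that $\mathcal Y\not\subseteq\mathcal D$ with probability above $\frac12$. Condition on this event and select $Y\in\mathcal Y\setminus\mathcal D$. By (4), $\Pr[V\subseteq Y]\le(2\ell/|X|)^{|V|}$ for every $V$. Define

$$W=\mathbb E_Y\big[p^{-|Y|}\mathbf 1\{Y\subseteq H_p\}\big].$$

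Then $\mathbb EW=1$. With $Y'$ an independent copy of $Y$,

$$\mathbb EW^2=\mathbb E\,p^{-|Y\cap Y'|}\le\mathbb E\sum_{V\subseteq Y}\big(2\ell r^{-1/4}\big)^{|V|}\le\big(1+2\ell r^{-1/4}\big)^\ell<2.$$

By Cauchy–Schwarz, $\Pr[W>0]>\frac12$. But $W>0$ implies $H_p\notin\mathcal D$, contradicting (5). □

We place instances inside $H$ by a standard use of dependent random choice [FS11].

**Lemma 10.** *Let $G\subseteq[g]^3$ have density at least $\rho$, where $g\ge(2n/\rho)^{16\Delta^2}$. Every instance $F$ of size $n$ embeds in $G$, injectively on each part. A circuit of size $\mathrm{poly}(g)$, depending on $G$, computes the embedding from $F$.*

*Proof.* Consider a bipartite graph of density $\sigma$ between a set $U$ and $[g]$, with $|U|\le g^2$. Sample $4\Delta$ vertices of $[g]$ independently. Their common neighborhood has expected size at least $\sigma^{4\Delta}|U|$. The expected number of $\Delta$-tuples in it with fewer than $n$ common neighbors is at most $|U|^\Delta(n/g)^{4\Delta}\le1$. Delete one vertex from each such tuple. For some sample, this leaves at least $\sigma^{4\Delta}|U|-1$ vertices, any $\Delta$ of which have at least $n$ common neighbors.

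Apply this to $G$, viewed as a graph between pairs of last coordinates and first coordinates. We obtain $G'\subseteq[g]^2$ of density at least $\rho^{4\Delta}/2$. Apply it again to $G'$ to obtain a set $U'$ of at least $n$ second coordinates.

Map the second part of $F$ injectively into $U'$. Then embed the third part greedily using $G'$, and finally the first part using $G$. Each element faces at most $\Delta$ constraints and so has at least $n$ candidates, of which at most $n-1$ are taken. The circuit stores $G$, $G'$ and $U'$. □

We can now carry out one step of the descent.

**Lemma 11.** *In the setting of Theorem 6, let the family be tractable and fix $\lambda\in(0,\frac12]$. There is a constant $\kappa$ such that the following holds for all large $n$. Suppose $\mathsf{Cheap}(s,\alpha,r,D)$, where $3\le s\le d$, $0\le\alpha\le\frac12$, $n\le D$ and $D^\kappa\le r\le N$. Then at least one of the following holds, with $r^{1/20}\le r'\le r$ in the last two cases.*

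1. *A circuit of size $\mathrm{poly}(K,M)$ separates YES from NO instances of size $n$.*
2. *$\mathsf{Cheap}(s,\alpha-\lambda\eta/2,r',D^\kappa)$.*
3. *$\mathsf{Cheap}(s',\alpha+\lambda,r',D^\kappa)$ for some $s'<s$.*

*Proof.* Constants hidden in $O(\cdot)$ depend only on $d,\lambda,\Delta,\eta$. Let $E$ witness the hypothesis, and let $\mathcal D$ consist of the sets of $s$-tiles that are $\alpha$-cheap given $E$. Take $H$ and $\ell$ from Lemma 9, and set

$$\rho=\tfrac12D^{-10},\qquad g=\big\lceil(2n/\rho)^{16\Delta^2}\big\rceil,\qquad L=\lfloor\ell/g^3\rfloor,\qquad L'=\lfloor\rho L/2\rfloor .$$

Both $g$ and $1/\rho$ are $D^{O(1)}$, so $L'\ge r^{1/20}$ when $\kappa$ is large enough.

*Random windows.* A *window* consists of independent uniform variables

$$u_i\in[K]^{s-2},\qquad v_j,w_k\in[K],\qquad m_{ijk}\in[M]\qquad(i,j,k\in[g]).$$

Call its $sg$ task variables *slots*. The triple $(i,j,k)$ contains $s$ slots and carries the tile $(u_i,v_j,w_k,m_{ijk})$. Let $G$ be the set of triples whose tiles lie in $H$. Its expected density is at least $2\rho$. So with probability at least $\rho$ its density is at least $\rho$, in which case we call the window *rich*.

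Draw $L$ independent windows. By Chebyshev's inequality, at least $L'$ are rich with probability at least $\frac34$.

Let $\mathcal Y$ consist of the sets of tiles obtained by choosing a matching of $G$ in each window. These sets have size at most $Lg\le\ell$. There are at most $\ell$ triples in all, and disjoint triples carry independent uniform tiles. A union bound therefore gives (4). Hence with probability at least $\frac14$, there are $L'$ rich windows and $\mathcal Y\subseteq\mathcal D$. Call such a draw *good*.

*The reduction.* Fix a good draw. Given an instance $F$, use Lemma 10 to embed it in each of the first $L'$ rich windows. This occupies $Q=snL'$ slots. Let $A_F$ be the box requiring that the task in each occupied slot receive the model of some embedded triple containing that slot.

A *resolution* gives each occupied slot to one such triple. Every triple that receives a slot yields a tile, made of its model and the tasks in the slots it received. The box $A_F$ is the union, over at most $\Delta^Q$ resolutions, of the intersections of their tiles.

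If $F$ is a YES instance, its perfect matching gives a resolution whose $nL'$ tiles form a member of $\mathcal Y$. Thus $P(A_F\mid E)\ge M^{-\alpha Q}$. Suppose that for some good draw, every NO instance has $P(A_F\mid E)<M^{-\alpha Q}/8$. Hard-wire that draw, the box $E$ and a threshold. Lemmas 1 and 10 then give conclusion 1.

*If the reduction fails.* Otherwise, every good draw has a NO instance with a resolution of cost at most

$$\alpha Q+\log_M(8\Delta^Q)\le(\alpha+\lambda\eta/4)\,Q. \tag{6}$$

The triples that receive all $s$ of their slots form a matching in each copy of $F$. So at least $\eta Q$ slots of this resolution lie in tiles of size less than $s$.

The *pattern* of a resolution records which windows it uses and which slots go to which triples, but not the values of the random variables. The number of patterns is at most

$$\binom L{L'}(sg^3)^Q=D^{O(Q)}.$$

Therefore one fixed pattern, with at least $\eta Q$ slots in smaller tiles, obeys the cost bound (6) with probability at least $D^{-O(Q)}$ over the *unconditioned* draw. It has between $Q/s$ and $Q$ tiles. These tiles involve disjoint sets of variables, so they are independent and uniform.

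Give size $s$ the rate $\alpha-\lambda\eta/2$ and every smaller size the rate $\alpha+\lambda$. The total budget $b$ of the pattern is then at least $(\alpha+\lambda\eta/2)Q$, which exceeds (6) by $\lambda\eta Q/4$. Lemma 8 applies with $\theta=\lambda\eta/4$. It gives conclusion 2 or 3, with last parameter $D^{O(1)}\le D^\kappa$ and

$$r^{1/20}\le\theta nL'/d^2\le r'\le Q\le r. \qquad\square$$

*Proof of Theorem 6.* Suppose that $\mathcal R(P)\le(\frac12-\epsilon)K\ln M$ for all large $N$. Put $\lambda=\epsilon/(2d)$ and $h=d+\lceil1/(\lambda\eta)\rceil$. Given a large $n$, take $N=n^\gamma$, where the integer constant $\gamma$ is chosen below.

With probability $K!/K^K\ge(e^d)^{-N}$, a list of $N$ uniform $d$-tiles mentions each task exactly once. It then specifies an $N$-sparse allocation, whose cost is at most $(\frac12-\epsilon)K$ by (2). Lemma 8, with $E=[M]^K$ and $\theta=\lambda$, yields

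$$\mathsf{Cheap}\big(d,\tfrac12-\epsilon+\lambda,r_0,n\big),\qquad \lambda N/d^2\le r_0\le N.$$

Apply Lemma 11 repeatedly, and suppose that conclusion 1 never occurs. After $i$ steps, $D=n^{\kappa^i}$ and $r\ge r_0^{20^{-i}}$. Choose $\gamma$ so large that $D^\kappa\le r$ and $D<M^\epsilon$ for all $i\le h$.

The size can drop at most $d-1$ times, so the rate never exceeds $\frac12-\epsilon+d\lambda=(1-\epsilon)/2$. Lemma 7 gives $\alpha s>1-\epsilon$. Thus $s\ge3$ and $\alpha>0$ at every stage, and all $h$ steps can be taken. But more than $1/(\lambda\eta)$ of these steps lower the rate by $\lambda\eta/2$, which makes it negative. This is a contradiction.

So conclusion 1 occurs for every large $n$. Since $K$ and $M$ are polynomial in $n$, Theorem 2 gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

**Corollary 12.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and fix $d,C,\epsilon$ as in Theorem 6. Let $B=dN$, and let $M$ and $T$ lie between $B$ and $B^C$. Against $N$-sparse partition models with at most $B$ segments, every tractable family of priors on $[M]^T$ has regret above $(\frac12-\epsilon)B\ln M$ for infinitely many $N$.*

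*Proof.* Take the marginal of the prior on the first $B$ rounds. Every $N$-sparse element of $[M]^B$ extends to a comparator by repeating its last model. By (2), the multitask regret of the marginal is at most the partition regret of the prior. The proof of Lemma 1 presents each task once, in order, so its conclusion holds for the marginal. The proof of Theorem 6 now applies with $K=B$. □

For $T\le B^2$ and $M=B^C$, the specialist bound (3) is at most $(\frac1d+\frac3C+o(1))B\ln M$. The separation is again an arbitrarily large constant factor.

### 4.3 Symmetric priors

Theorem 6 keeps $K/N$ constant. Call a prior *symmetric* if it is invariant under renaming tasks and renaming models. For these priors a single extremal choice replaces the descent. It allows $K/N$ to grow and also recovers the term $\frac K2\ln N$ of Theorem 5. The potential we use is that of minimum-entropy set cover [HK05].

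**Theorem 13.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $K=dN$, where the integer $d$ may depend on $N$, and let $2K\le M\le N^{O(1)}$. There is an absolute constant $\Lambda$ such that every tractable family of symmetric priors has, for infinitely many $N$,*

$$\mathcal R(P)\ge\frac K2\ln(MN)-\Lambda K\ln(2d).$$

*Proof.* Suppose that the bound fails for all large $N$. Given a large $n$, take $N=n^2$. Let $n_m$ be the number of tasks that an allocation $a$ assigns to model $m$, and put $\Phi(a)=\sum_m n_m\ln n_m$. Let $a^*$ maximize $\ln P(a)-\beta\Phi(a)$ among allocations with every $n_m\le d$, where $\beta$ is a large absolute constant. Comparison with an allocation into $N$ classes of size $d$ gives

$$-\ln P(a^*)\le\mathcal R(P)+\beta K\ln d. \tag{7}$$

We claim that for some power of two $b\ge1$, the allocation $a^*$ has $n$ classes with sizes $s_1,\dots,s_n\in[3b,6b)$. Otherwise at most $4nd$ tasks lie in classes of size three or more, so $a^*$ uses $j\ge K/2-2nd$ models. The number of its distinct renamings is then at least

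$$\binom Mj\frac{K!}{\prod_m n_m!}\ge(M/K)^j(N/e)^K.$$

All of them have the same probability. Since $nd\ln M=o(K)$, we obtain $-\ln P(a^*)\ge\frac K2\ln(MN)-\frac K2\ln d-2K$. With (7), this contradicts our supposition once $\Lambda$ is large enough in terms of $\beta$.

Given an instance $F$, divide the tasks of these $n$ classes into one group per element. Element $i$ of the first part gets $s_i-2b$ tasks, and every other element gets $b$. Give each triple its own model, unused by $a^*$. Let $A_F$ be the box in which each of these tasks takes the model of a triple containing its element, and all other tasks follow $a^*$. Every allocation in $A_F$ has classes of size at most $d$.

For a YES instance, $A_F$ contains a renaming of $a^*$, so $P(A_F)\ge P(a^*)$.

For a NO instance, we bound $\Phi$ on $A_F$. By convexity it suffices to consider allocations $a$ that split no group. The class containing the $i$th group of the first part has size $s_i-j_ib$, with $j_i\in\{0,1,2\}$. The indices with $j_i=0$ give a matching, so $\sum_i j_i\ge\eta n$. The remaining $b\sum_i j_i$ tasks lie in classes of size at most $2b$. Hence

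$$\Phi(a^*)-\Phi(a)\ge\sum_i j_ib\ln\frac{s_i}{2b}\ge\eta nb\ln\frac32 .$$

By the choice of $a^*$, and because $|A_F|\le\Delta^{6bn}$,

$$P(A_F)\le\Delta^{6bn}(2/3)^{\beta\eta nb}P(a^*)<P(a^*)/8$$

when $\beta$ is large enough. Lemma 1 now separates YES from NO instances by polynomial-size circuits, contradicting Theorem 2 and our assumption. □

Suppose that $d\to\infty$ and $\ln d=o(\ln M)$. Then Theorems 5 and 13 agree on the leading term $\frac K2\ln(MN)$, which is halfway between $K\ln N$ and $K\ln M$.

## 5 Discussion

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the specialists in [KAW12] cannot be traded for a cleverer ordinary prior, even at a constant-factor loss in regret. The matching prior marks the limit of that trade in the regime we study. Its purpose is to show that the lower bound is tight; the specialist algorithm is faster and has a better guarantee there.

Several questions remain. For unrestricted priors our descent needs constant $K/N$, since each step loses a polynomial factor. Does Theorem 6 still hold for $N=\sqrt K$? For partitions, the constant $\frac12$ in Corollary 12 cannot be raised in general, because the matching prior applies when $T=B$. With long segments of unknown location we know of no tractable prior that attains it, and the true constant may be $1$, as Theorem 3 shows for hidden Markov priors with polynomially many states. Finally, our reductions are non-uniform and use models that predict with certainty. We do not know whether the general bound follows from $\mathrm{NP}\ne\mathrm{RP}$, or what holds for partitions when predictions are bounded away from zero.
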